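\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Beyond $O(1/k^2)$, the proximal gradient algorithm for three or more
convex objectives admits no uniform acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much faster than $O(1/k^2)$ a first-order method can be guaranteed to
converge on convex multiobjective problems that are easy for the proximal gradient
algorithm. Fix bounds on the Lipschitz constants and on the initial level set, and
consider all problems, in all dimensions, on which that algorithm decreases the
merit function at the rate $k^{-p}$ with a given constant, where $p\ge1$. For three
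or more objectives, we prove that the smallest error a deterministic or randomized
method can guarantee after $N$ oracle calls is of order $N^{-\max\{2,p\}}$. Hence
the better of the proximal gradient algorithm and its accelerated version is
optimal. This is false for a single objective when $p>1$. For two objectives we
prove the same result when $p\ge3$. The hard problems are smooth and unconstrained,
and they depend on $N$. In contrast, on each fixed smooth problem with $p>2$, a
restarted algorithm attains $O(N^{-\min\{p+1,\,2p-2\}})$ with a problem-dependent
constant.
\end{abstract}

\section{Introduction}
We consider the multiobjective optimization problem
\begin{equation}\label{mop}
\min_{x\in\R^n}F(x):=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i .
\end{equation}
Each $f_i:\R^n\to\R$ is convex with an $L$-Lipschitz gradient, and each
$g_i:\R^n\to(-\infty,+\infty]$ is closed, proper and convex. The objectives usually
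have no common minimizer, so one seeks a weakly Pareto optimal point. Accuracy is
measured by the merit function of Tanabe et al.~\cite{Merit},
\[
u_0(x):=\sup_{z\in\operatorname{dom}F}\ \min_{i=1,\dots,m}\,[F_i(x)-F_i(z)] .
\]
The basic descent methods are the steepest descent method \cite{FS} and its
composite extension, the proximal gradient (PG) algorithm \cite{PG}. The latter has
the rate $O(1/k)$ when the initial level set is bounded \cite{PGrate}.

When $m=1$, FISTA \cite{BT} has the rate $O(1/k^2)$. Attouch and Peypouquet
\cite{AP} obtained $o(1/k^2)$ on every fixed problem by using the extrapolation
parameter $\frac{k-1}{k+\alpha-1}$ with $\alpha>3$. For this scheme the little-$o$
cannot be replaced by a universal faster rate \cite{Yang}. On easier problems,
however, acceleration goes well beyond $1/k^2$. Under a H\"older growth condition
that gives PG the rate $k^{-p}$, restarted accelerated methods have the rate
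$k^{-2p}$ \cite{NN,RA}. Even without a growth condition, a rate $k^{-p}$ of PG with
$p>1$ can be improved to $k^{-p-1}$ by one restart (Remark~\ref{rem:one}).

For several objectives, Tanabe et al.~\cite{APG} extended FISTA and its $O(1/k^2)$
rate, and Sonntag and Peitz \cite{SP} derived a related method from an inertial
system. Zhang and Yang \cite{ZY} introduced the parameter $\frac{k-1}{k+\alpha-1}$
into the method of \cite{APG} and stated the rate $o(1/k^2)$. Their argument treats
$\min_i[F_i(x^k)-F_i(z)]$ as nonnegative, which can fail for $m\ge2$. Huang
\cite{Huang} has given a proof that avoids this step. Lower bounds for Pareto
stationarity were obtained by Sampaio \cite{Sampaio}, who embeds hard scalar
problems into multiobjective ones. Such embeddings do not separate the scalar case
from the multiobjective case.

These results compare the methods over all convex problems. They do not say whether
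PG can be accelerated where it is already fast. The question is visible in
\cite[Table 2]{ZY}: on the FDS problems with $\ell_1$ terms, both accelerated
methods need more iterations than PG. One might hope that a better momentum rule,
restart rule or choice of weights would always improve on PG.

We prove that no such uniform improvement exists. Let $\mathcal E_m(N)$ be the
smallest expected merit value that a method can guarantee after $N$ oracle calls on
the following class: the initial level set has radius at most $R$, and PG with step
$1/\ell\le1/L$ has merit value at most $\ell R^2(k+1)^{-p}$ at every iteration $k$.
The dimension is unrestricted. Up to factors that depend only on $p$,
\begin{equation}\label{main}
\mathcal E_m(N)\asymp \ell R^2N^{-\max\{2,p\}}
\qquad\text{if } m\ge3,\ p\ge1,\quad\text{or if } m=2,\ p\ge3 .
\end{equation}
Thus, for $m\ge3$, the exponent $2$ is exactly where uniform acceleration ends.
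The lower bound covers randomized methods and every form of scalarization, and the
output need not dominate the starting point. Theorem~\ref{thm:main} also treats
rates other than powers. The result is a worst-case statement.
Theorem~\ref{thm:fixed} shows that on each fixed smooth problem with $p>2$ the
exponent can eventually be improved, with a constant depending on the problem.

The proof has two parts. First, a tiny perturbation met at a single iteration can
steer multiobjective steepest descent to any point of a cube of fixed size. Second,
we hide a weakly Pareto optimal point at that destination, among many points that
look almost optimal and can be improved only by a long move. The first part is
related to Svaiter's observation \cite{Svaiter} that the steepest descent direction
is not Lipschitz continuous. The second uses standard tools for lower bounds: maxima
of affine functions \cite{NY}, smoothing by infimal convolution \cite{GN}, random
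hidden directions \cite{WS}, and a norm term that masks distant queries \cite{DG}.

Sect.~\ref{sec:pre} collects notation and known facts. Sect.~\ref{sec:alg}
describes the algorithms and the oracle model. Sect.~\ref{sec:inst} proves the
steering result, and Sect.~\ref{sec:rate} proves \eqref{main}.
Sect.~\ref{sec:fixed} treats fixed problems, and Sect.~\ref{sec:con} concludes.

\section{Preliminary Results}\label{sec:pre}
The norm $\|\cdot\|$ is Euclidean, $\triangle^m$ is the standard simplex, and
$t_+=\max\{t,0\}$. Vector inequalities are componentwise. A point
$x\in\operatorname{dom}F$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$.
We have $u_0(x)\ge0$, with equality exactly at such points \cite{Merit}. A minimum
is at most an average, so
\begin{equation}\label{weights}
u_0(x)\le \sum_i\lambda_iF_i(x)-\inf_z\sum_i\lambda_iF_i(z),
\qquad \lambda\in\triangle^m .
\end{equation}

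For a convex function $H:\R^n\to\R$ and $\sigma>0$, the Moreau envelope is
\[
\mathcal M^\sigma_H(x):=\min_z\Big\{H(z)+\frac1{2\sigma}\|z-x\|^2\Big\},
\]
and the minimizer is denoted by $\operatorname{prox}_{\sigma H}(x)$.

\begin{lemma}\label{lem:moreau}
Let $H$ be convex and $M$-Lipschitz, and let
$\hat x=\operatorname{prox}_{\sigma H}(x)$.
\begin{enumerate}[\rm(i)]
\item $\mathcal M^\sigma_H$ is convex, its gradient is $1/\sigma$-Lipschitz, and
$\nabla\mathcal M^\sigma_H(x)=(x-\hat x)/\sigma\in\partial H(\hat x)$. Moreover,
$\|x-\hat x\|\le\sigma M$ and $H-\sigma M^2/2\le\mathcal M^\sigma_H\le H$.
\item If $\widetilde H\ge H$ is convex and $\widetilde H(\hat x)=H(\hat x)$, then
$\mathcal M^\sigma_{\widetilde H}$ and $\mathcal M^\sigma_H$ have the same value
and gradient at $x$.
\end{enumerate}
\end{lemma}
Part (i) is standard \cite{Beck}. Part (ii) holds because $\hat x$ also solves the
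problem that defines $\mathcal M^\sigma_{\widetilde H}(x)$.

\begin{lemma}[Poincar\'e--Miranda, see \cite{Kulpa}]\label{lem:pm}
Let $\Theta:[0,1]^d\to\R^d$ be continuous and let $\xi\in\R^d$. Suppose that, for
each $i$, $\Theta_i(a)\le\xi_i$ when $a_i=0$ and $\Theta_i(a)\ge\xi_i$ when
$a_i=1$. Then $\Theta(a)=\xi$ for some $a$.
\end{lemma}

\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
For every matrix $A$ there is a constant $C_A$ such that
$\operatorname{dist}(x,\{z:Az\le b\})\le C_A\|(Ax-b)_+\|$ for all $x$ and all $b$
for which the system is solvable.
\end{lemma}

\section{First-order algorithms for multiobjective optimization}\label{sec:alg}
Fix $\ell\ge L$. For $x\in\operatorname{dom}F$ and $y\in\R^n$, define as in
\cite{APG}
\[
P_\ell(x,y):=\arg\min_z\Big\{\max_i\big[\langle\nabla f_i(y),z-y\rangle
+g_i(z)+f_i(y)-F_i(x)\big]+\frac\ell2\|z-y\|^2\Big\}.
\]
The PG iterates are $\bar x^0=x^0\in\operatorname{dom}F$ and
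$\bar x^{k+1}=P_\ell(\bar x^k,\bar x^k)$. If all $g_i$ vanish, PG is steepest
descent with step $1/\ell$. That is, $\bar x^{k+1}=\bar x^k-V(\bar x^k)/\ell$,
where $V(x)$ is the element of least norm in
$\operatorname{conv}\{\nabla f_i(x)\}$. The map $V$ is continuous, and it depends
continuously on the gradients.

The accelerated algorithm (APG) of \cite{APG} starts with $y^1=x^0$, $t_1=1$, and
sets
\[
x^k=P_\ell(x^{k-1},y^k),\qquad t_{k+1}=\sqrt{t_k^2+\tfrac14}+\tfrac12,\qquad
y^{k+1}=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}).
\]

\begin{lemma}[{\cite{PGrate}, \cite[Sect.~5]{APG}}]\label{lem:known}
\begin{enumerate}[\rm(i)]
\item The PG iterates satisfy
$F_i(\bar x^{k+1})\le F_i(\bar x^k)-\frac\ell2\|\bar x^{k+1}-\bar x^k\|^2$ for all
$i$ and $k$.
\item For $k\ge1$ and $z\in\operatorname{dom}F$, the APG iterates satisfy
$F(x^k)\le F(x^0)$ and
\[
\min_i\,[F_i(x^k)-F_i(z)]\le\frac{2\ell\|x^0-z\|^2}{(k+1)^2}.
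\]
\end{enumerate}
\end{lemma}

An \emph{oracle call} at $x\in\R^n$ returns $f_i(x)$ and $\nabla f_i(x)$ for all
$i$. A \emph{method with budget $N$} makes $N$ adaptive calls and then outputs any
point $x^{\rm out}$. It may be randomized and may use unlimited computation. It
knows $n$, $x^0$, $N$, the functions $g_i$, and the parameters of the class below.

Let $R>0$ and let $\varphi(0)\ge\varphi(1)\ge\dots$ be positive. The class
$\mathcal P_m(\ell,R,\varphi)$ consists of the problems \eqref{mop} with a starting
point $x^0$, in any dimension, such that $L\le\ell$ and
\begin{equation}\label{class}
\{x:F(x)\le F(x^0)\}\subset\{x:\|x-x^0\|\le R\},\qquad
u_0(\bar x^k)\le\varphi(k)\quad(k\ge0).
\end{equation}
Its minimax error is
\[
\mathcal E_m(N):=\inf_{\text{methods with budget }N}\ \
\sup_{\mathcal P_m(\ell,R,\varphi)}\ \mathbb E\,u_0(x^{\rm out}).
\]

\begin{lemma}\label{lem:dist}
Suppose that $u_0(\bar x^k)\le Ak^{-p}$ for $k\ge1$, where $p>1$. Then $\bar x^k$
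converges to a weakly Pareto optimal point $x^*$. For $k\ge1$ we have
$F(x^*)\le F(\bar x^k)$ and $\|\bar x^k-x^*\|\le C_p\sqrt{A/\ell}\,k^{(1-p)/2}$,
where $C_p$ depends only on $p$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:known}(i) gives
$\frac\ell2\|\bar x^{j+1}-\bar x^j\|^2\le u_0(\bar x^j)-u_0(\bar x^{j+1})$. By the
Cauchy--Schwarz inequality,
$\sum_{j=t}^{2t-1}\|\bar x^{j+1}-\bar x^j\|\le\sqrt{2A/\ell}\,t^{(1-p)/2}$. Summing
over $t=k,2k,4k,\dots$ proves convergence and the distance bound. Lower
semicontinuity gives $F(x^*)\le F(\bar x^k)$, so $u_0(x^*)\le u_0(\bar x^k)\to0$.
\end{proof}

\begin{remark}\label{rem:one}
Let $m=1$ and $\varphi(k)=\ell R^2(k+1)^{-p}$ with $p>1$. Run $N$ steps of PG,
followed by $N$ steps of APG from $\bar x^N$. Lemma~\ref{lem:dist} and
Lemma~\ref{lem:known}(ii) with $z=x^*$ give
$\mathcal E_1(3N)\le 2C_p^2\ell R^2N^{-p-1}$. So \eqref{main} fails for one
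objective for every $p>1$.
\end{remark}

\section{Instability of the proximal gradient algorithm}\label{sec:inst}
Let $d\in\{1,2\}$. We construct $d+1$ convex functions, indexed by $0,\dots,d$, of
$(\tau,\theta)\in\R\times\R^d$. The variable $\tau$ serves as a clock, and $\theta$
is the variable to be steered. The step size is $s$. Here and in
Sect.~\ref{sec:rate}, $s$ is smaller than a sufficiently small absolute constant.

Fix $\kappa>0$ with $\log\big(1/(106\kappa^{1/3})\big)\ge416$. Fix four $C^\infty$
functions on $\R$:
\begin{itemize}
\item $\chi$ has compact support, and $\chi(t)=t$ on $[-1,1]$;
\item $B$ has compact support in $(-1,1)$, $0\le B\le1$, and $B(0)=1$;
\item $E$ has compact support in $(1,2)$, $0\le E\le2$, and $E(t)=\kappa/(t-1)$ on
$[1+\kappa,3/2]$;
\item $0\le\omega\le1$, with $\omega=0$ on $(-\infty,3]$ and $\omega=1$ on
$[4,\infty)$.
\end{itemize}
Let $r_0$ be the largest integer power of $2$ with $4\kappa r_0^3\le s^3$. Then
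$r_0\le1/2$ and $s/r_0\le4\kappa^{1/3}$. Put
\[
\mathcal T:=\{12(1-(1-s)^k):k=0,1,\dots\}\cap[s,1-s].
\]
The points of $\mathcal T$ are at least $6s$ apart, and $|\mathcal T|\ge1/(20s)$.
For $\tau_*\in\mathcal T$ and a constant $\beta>0$ chosen below, define
\[
\epsilon_0(\tau):=\beta s^2B\Big(\frac{\tau-\tau_*}s\Big),\qquad
\epsilon_i(\tau):=\beta\omega(\tau)+\beta\!\!\sum_{r\in\{r_0,2r_0,\dots,1/2\}}\!\!
r^2E\Big(\frac{\tau-i}r\Big)\quad(1\le i\le d).
\]
The term indexed by $r$ is supported in $(i+r,i+2r)$. Thus all terms have disjoint
supports, and $0\le\epsilon_i\le\beta$. For $a\in[0,1]^d$, set
\begin{align*}
Q(\tau,\theta)&:=\tfrac12(\tau-11)^2+\tfrac1{4s}(\tau-8)_+^2+\tfrac12\|\theta\|^2,\\
h_0&:=Q-\epsilon_0(\tau)\sum_{j=1}^da_j\chi(\theta_j),\qquad
h_i:=h_0-\epsilon_i(\tau)\chi(\theta_i)\quad(1\le i\le d).
\end{align*}
The functions $\epsilon_i/\beta$ and their first two derivatives are bounded
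independently of $s$ and $\tau_*$. We can therefore fix an absolute constant
$\beta\le1/10$ such that, everywhere,
\begin{equation}\label{small}
\|\nabla(h_i-Q)\|\le\tfrac12,\qquad\|\nabla^2(h_i-Q)\|\le\tfrac12
\qquad(0\le i\le d).
\end{equation}
In particular, each $h_i$ is $\frac12$-strongly convex. Let $\mathbf e_i$ be the
coordinate vectors of $\R^d$, and put
\[
\zeta:=\beta\kappa,\qquad
\Sigma:=\operatorname{conv}\{0,\beta\mathbf e_1,\dots,\beta\mathbf e_d\}.
\]

\begin{lemma}\label{lem:steer}
For every $\tau_*\in\mathcal T$ and $\xi\in[0,\zeta]^d$ there is $a\in[0,1]^d$ with
the following property. Steepest descent with step $s$ for the objectives
$h_0-\tau,\dots,h_d-\tau$, started at the origin, has an iterate
$(\tau^K,\theta^K)$ with $\tau^K\in[4,5]$ and $\theta^K=\xi$. For $k<K$ we have
$\theta^k\in\Sigma$ and $6s\le\tau^{k+1}-\tau^k\le13s$.
\end{lemma}
\begin{proof}
Let $a$ be arbitrary at first, and write $G_i=\nabla(h_i-\tau)$. By \eqref{small},
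the $\tau$-component of every $G_i$ lies in $[-13,-6]$ when $0\le\tau\le5$. This
gives the bounds on $\tau^{k+1}-\tau^k$. Let $K$ be the first index with
$\tau^K\ge4$. Then $K\le1/s$ and $\tau^K\le5$.

If $\theta^k\in\Sigma$ and $\lambda^k$ is the vector of convex weights used at step
$k$, then
\[
\theta_i^{k+1}=(1-s)\theta_i^k+sb_i^k,\qquad
b_i^k:=a_i\epsilon_0(\tau^k)+\lambda_i^k\epsilon_i(\tau^k)\ge0 .
\]
Since $\sum_ib_i^k\le\beta$, induction gives $\theta^k\in\Sigma$. Since
$(1-s)^K\ge1/4$, we also have
\begin{equation}\label{push}
\theta_i^k\ge\frac s4\sum_{j<k}b_i^j\qquad(k\le K).
\end{equation}

(i) \emph{The map $\Theta(a):=\theta^K$ is continuous.} For $\tau\in[4,5]$ the
gradients are $(\tau-12,\theta)$ and $(\tau-12,\theta-\beta\mathbf e_i)$. As
$\theta\in\Sigma$, their convex combination of least norm is $(\tau-12,0)$. So
$\theta$ does not move while $\tau$ crosses $[4,5]$. Given $a$, choose an index $k$
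of this crossing with $4<\tau^k<5$. The first $k$ iterates depend continuously on
the parameter, and $\Theta=\theta^k$ near $a$. The claim follows.

(ii) \emph{If $a_i=0$, then $\Theta_i(a)=0$.} When $\theta_i=0$, the gradients
$G_j$ with $j\ne i$ have zero $\theta_i$-component, and
$G_i=G_0-(0,\epsilon_i\mathbf e_i)$. Moving the weight of $G_i$ to $G_0$ removes
this component and changes no other. The combination of least norm therefore has
zero $\theta_i$-component, and $\theta_i$ remains zero.

(iii) \emph{If $a_i=1$, then $\Theta_i(a)\ge\zeta$.} We prove by induction on
$r=r_0,2r_0,\dots,1$ that
\begin{equation}\label{ind}
k\le K\ \text{ and }\ \tau^k\ge i+r\quad\Longrightarrow\quad
\theta_i^k\ge\zeta r^3 .
\end{equation}
Until the orbit enters the support of $\epsilon_0$, we have $\theta^k=0$ and
$\tau^k=12(1-(1-s)^k)$. Hence it hits $\tau_*$ exactly, and at that step
$b_i^k=\beta s^2$. By \eqref{push}, all later iterates up to $K$ satisfy
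$\theta_i\ge\beta s^3/4\ge\zeta r_0^3$. This proves \eqref{ind} for $r_0$.

Assume \eqref{ind} for some $r\le1/2$, and let $I=[i+(1+\kappa)r,\ i+3r/2]$. On $I$
we have $\epsilon_j=0$ for $j\ne i$, and
\[
\epsilon_i(\tau)=\frac{\zeta r^3}{\tau-i-r},\qquad
\epsilon_i'=-\frac{\epsilon_i^2}{\zeta r^3}.
\]
At an iterate with $\tau^k\in I$, the only distinct gradients are $G_0$ and $G_i$,
and $G_0-G_i=(\epsilon_i'\theta_i,\epsilon_i\mathbf e_i)$. By \eqref{ind},
\[
\langle G_i,G_0-G_i\rangle\ge6|\epsilon_i'|\theta_i+(\theta_i-\epsilon_i)\epsilon_i
\ge5\epsilon_i^2>0 .
\]
Thus $G_i$ is the element of least norm, and $b_i^k=\epsilon_i(\tau^k)$. The
function $\epsilon_i$ decreases on $I$, and each step advances $\tau$ by at most
$13s$. Since $\kappa+13s/r\le53\kappa^{1/3}$, we obtain
\[
s\sum_{k:\,\tau^k\in I}b_i^k
\ge\frac1{13}\int_{\kappa r+13s}^{r/2}\frac{\zeta r^3}t\,dt
\ge\frac{\zeta r^3}{13}\log\frac1{106\kappa^{1/3}}\ge32\zeta r^3 .
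\]
Now \eqref{push} gives \eqref{ind} for $2r$. The case $r=1$ proves (iii).

By (i)--(iii) and Lemma~\ref{lem:pm}, some $a$ satisfies $\Theta(a)=\xi$.
\end{proof}

\begin{remark}
The term containing $a$ acts on the orbit in one iteration only. There it adds the
same error, of norm $O(s^2)$, to all gradients. This is the type of error
considered for the accelerated algorithm in \cite[Sect.~5]{ZY}. For one objective,
the gradient step is nonexpansive, so such an error would move the later iterates
by $O(s^3)$. Here it can move them by a distance independent of $s$.
\end{remark}

\section{The convergence rate analysis in the worst case}\label{sec:rate}
We now add a common term to the functions $h_i$. Put
\[
\sigma:=4s,\qquad \eta:=\sigma^{2/d},\qquad \gamma:=\sqrt{\eta/\sigma},\qquad
\rho:=8/\sqrt\eta,\qquad \Gamma:=\sigma\mathbb Z^d\cap[0,\zeta]^d .
\]
Then $\sigma^2\le\eta\le\sigma$, $\gamma\le1$, and
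$(\zeta/\sigma)^d\le|\Gamma|\le\sigma^{-d}$. The full variable is
$x=(\tau,\theta,w)$, where $w$ has one block of $J$ coordinates for each
$\xi\in\Gamma$. The integer $J$ is chosen later.

A problem is specified by a time $\tau_*\in\mathcal T$, a target $\xi_*\in\Gamma$,
a set $S\subset\Gamma$, and one coordinate vector $v_\xi$ in each block. Fix
$a=a(\tau_*,\xi_*)$ by Lemma~\ref{lem:steer}. For $\xi\in\Gamma$ let
\[
A_\xi(\theta):=\langle\xi,\theta\rangle-\tfrac12\|\xi\|^2
=\tfrac12\|\theta\|^2-\tfrac12\|\theta-\xi\|^2,
\]
and define
\begin{equation}\label{H}
H(x):=\max\Big\{6-\tau,\ \ 4(\|x\|-\rho),\ \ A_{\xi_*}(\theta)+\eta,\ \
\max_{\xi\in S}\big[A_\xi(\theta)-\gamma\langle v_\xi,w\rangle\big]\Big\}.
\end{equation}
We call these the clock piece, the norm piece, the target piece and the site
pieces. The function $H$ is convex and $4$-Lipschitz. The problem is
\begin{equation}\label{hard}
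f_i(x):=h_i(\tau,\theta)+\mathcal M_H^\sigma(x),\qquad g_i:=0\qquad(0\le i\le d),
\qquad x^0:=0 .
\end{equation}
Each $f_i-\frac14\|(\tau,\theta)\|^2$ is convex. The gradient of $f_i$ is Lipschitz
with constant $\frac32+\frac1{2s}+\frac1{4s}<\frac1s$.

\begin{lemma}\label{lem:fast}
For problem \eqref{hard}, the initial level set lies in $\{\|x\|\le2\rho\}$, and PG
with $\ell=1/s$ satisfies
\[
u_0(\bar x^k)\le144\cdot2^{-(k-3/s)_+}\qquad(k\ge0).
\]
\end{lemma}
\begin{proof}
We have $f_0(0)\le67$ and $f_0(x)\ge4(\|x\|-\rho)-2$. This proves the first claim.

Let $0\le\tau\le5$, $\theta\in\Sigma$ and $w=0$. At $(\tau+\sigma,\theta,0)$ the
clock piece is at least $1-\sigma$, and all other pieces are at most
$\beta^2/2+\eta$. By Lemma~\ref{lem:moreau}(ii),
$\nabla\mathcal M_H^\sigma(x)=(-1,0,0)$. So PG follows the orbit of
Lemma~\ref{lem:steer}, with $w=0$, until it reaches $(\tau^K,\xi_*,0)$.

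Next let $x=(\tau,\xi_*,0)$ with $4\le\tau\le9$. For the maximum of the clock and
target pieces, the proximal point of $x$ has the form
$(\tau+\sigma(1-\nu),\hat\theta,0)$, where $\nu\in[0,1]$ and
$\hat\theta=(1-\sigma\nu)\xi_*$. At this point every other piece is at most
\[
\tfrac12\|\hat\theta\|^2=A_{\xi_*}(\hat\theta)+\tfrac12\sigma^2\nu^2\|\xi_*\|^2
\le A_{\xi_*}(\hat\theta)+\eta .
\]
Hence $\nabla\mathcal M_H^\sigma(x)=(\nu-1,\nu\xi_*,0)$. With
$\psi(\tau):=f_0(\tau,\xi_*,0)$, we get
\[
\nabla f_0(x)=(\psi'(\tau),(1+\nu)\xi_*,0),\qquad
\nabla f_i(x)=\nabla f_0(x)-(0,\beta\mathbf e_i,0).
\]
Since $(1+\nu)\xi_*\in\Sigma$, it follows that $V(x)=(\psi'(\tau),0,0)$. By
\eqref{weights} and the strong convexity in $\tau$, we have
$u_0(x)\le\psi'(\tau)^2$.

Now $\psi'\le-3$ on $[4,8]$, $\psi'(8)\ge-4$, and $\psi'(9)>0$. After index $K$, PG
is therefore gradient descent on $\psi$, and $\tau^k$ increases to the minimizer of
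$\psi$, which lies in $(8,9)$. Every step from $\tau<8$ advances $\tau$ by at least
$3s$, so $\tau^{K'}\ge8$ for some $K'\le3/s$. On $[8,9]$ the function $\psi$ is
$\frac1{2s}$-strongly convex, so each later step at least halves $|\psi'|$. Thus
$u_0(\bar x^k)\le16\cdot4^{-(k-K')}$ for $k\ge K'$.

Finally, $\nabla f_0(0)=(-12,0,0)$ gives $u_0(0)\le144$ in the same way, and
$u_0(\bar x^k)$ is nonincreasing.
\end{proof}

The next lemma shows that a point is far from optimal whenever another piece is
well above the target piece there.

\begin{lemma}\label{lem:gap}
If $|S|\le16/\sigma$, then $u_0(x)\ge H(x)-A_{\xi_*}(\theta)-9\sigma$ for every
$x=(\tau,\theta,w)$.
\end{lemma}
\begin{proof}
Let $(\tau',\theta')$ be the projection of $(\tau,\theta)$ onto
$[7,9]\times\{\|\theta\|\le2\}$, and let $\delta$ be the distance between the two
points. We have $\partial_\tau Q\le-2$ for $\tau\le7$ and $\partial_\tau Q\ge2$ for
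$\tau\ge9$. The radial derivative of $Q$ in $\theta$ is at least $2$ for
$\|\theta\|\ge2$. So $Q(\tau,\theta)-Q(\tau',\theta')\ge2\delta$, and \eqref{small}
gives $h_i(\tau,\theta)-h_i(\tau',\theta')\ge\delta$.

Put $w'=\gamma^{-1}\sum_{\xi\in S}v_\xi$ and $z=(\tau',\theta',w')$. Then
$\|w'\|\le\rho/2$, and $|A_\xi(\theta')|\le1/2$ for all $\xi\in\Gamma$. At $z$ the
clock, norm and site pieces are all at most $-1/2$. Therefore
\[
\mathcal M_H^\sigma(z)\le H(z)=A_{\xi_*}(\theta')+\eta
\le A_{\xi_*}(\theta)+\delta+\sigma .
\]
Also $\mathcal M_H^\sigma(x)\ge H(x)-8\sigma$. Hence
$f_i(x)-f_i(z)\ge H(x)-A_{\xi_*}(\theta)-9\sigma$ for every $i$.
\end{proof}

\begin{lemma}\label{lem:count}
For $\theta\in\R^d$ and $r,t\ge0$, at most $80(t^{d/2}+\sigma)\sigma^{-d}$ points
$\xi\in\Gamma$ satisfy $r\le\|\xi-\theta\|\le\sqrt{r^2+t}+8\sigma$.
\end{lemma}
\begin{proof}
For $d=1$, the points lie in two intervals of length at most $\sqrt t+8\sigma$. For
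$d=2$, consider the squares of side $\sigma$ centered at these points. They lie in
the part of $[-1,1]^2$ whose distance from $\theta$ is between $r-\sigma$ and
$\sqrt{r^2+t}+9\sigma$. A circle meets $[-1,1]^2$ in arcs of total length at most
$8$, because these arcs lie on the boundary of a convex subset of the square. So
this part has area at most $\pi t+80\sigma$.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $C\in\mathbb N$ with the following property.
Let $\ell,R>0$ and $N\ge1$. Let $\varphi$ be positive and nonincreasing, with
$\varphi(k+1)\ge\varphi(k)/2$ for all $k$. Then
\begin{enumerate}[\rm(i)]
\item $\mathcal E_m(N)\le\min\{\varphi(N),\,8\ell R^2/N^2\}$ for every $m$;
\item $\mathcal E_m(N)\ge c\min\{\varphi(CN),\,\ell R^2/N^2\}$ for $m\ge3$;
\item $\mathcal E_2(N)\ge c\min\{\varphi(CN),\,\ell R^2/N^3\}$.
\end{enumerate}
The lower bounds already hold for problems with all $g_i=0$ in dimension $O(N^7)$.
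\end{theorem}
\begin{proof}
(i) With $N$ calls one can perform $N$ steps of PG, or $\lceil N/2\rceil$ steps of
APG. For an APG iterate $x^k$, the supremum defining $u_0(x^k)$ can be restricted
to points with $F(z)\le F(x^k)\le F(x^0)$. Now apply \eqref{class} and
Lemma~\ref{lem:known}(ii). This part does not use the condition
$\varphi(k+1)\ge\varphi(k)/2$.

For (ii) take $d=2$, and repeat the objective $f_0$ if $m>3$. For (iii) take $d=1$.
Let $s=1/(C_1N)$, where $C_1$ is a large absolute integer. We first consider a
deterministic method applied to \eqref{hard}.

\emph{Step 1: a random problem and an auxiliary run.} Choose $\tau_*\in\mathcal T$,
$\xi_*\in\Gamma$ and each $v_\xi$ uniformly. Put each $\xi\in\Gamma$ in $S$ with
probability $\sigma^{d-1}$. All these choices are independent. To \emph{inspect} a
grid point $\xi$ means to reveal $v_\xi$ and whether $\xi\in S$.

We run the method with the following auxiliary oracle. Denote its queries by
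$x^k=(\tau^k,\theta^k,w^k)$, $1\le k\le N$, and treat its output as query $N+1$. At
query $k$, inspect the remaining grid points in order of increasing distance from
$\theta^k$, with a fixed rule for ties, until a point $\xi^k\in S$ is found. Put
$r_k=\|\xi^k-\theta^k\|$. Then inspect all remaining points with
\begin{equation}\label{shell}
\|\xi-\theta^k\|\le\sqrt{r_k^2+6\eta}+8\sigma .
\end{equation}
If no point of $S$ is found, the whole grid has been inspected.

Let $H_k$ be the maximum of the clock piece, the norm piece and the site pieces of
the inspected points of $S$. Answer the query using \eqref{hard} with $a=0$ and
with $H_k$ in place of $H$. This run is independent of $(\tau_*,\xi_*)$. Given its
history, the data at the uninspected points keep their original distribution.

\emph{Step 2: five unlikely events.} Let $c_0\in(0,1/2)$. Consider the following
events for the auxiliary run.
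\begin{enumerate}[(a)]
\item $|S|>16/\sigma$. Since $\mathbb E|S|\le1/\sigma$, the probability is at most
$1/16$.

\item $|\tau^k-\tau_*|<s$ for some $k\le N$. Each query is this close to at most
one point of $\mathcal T$. The probability is at most $20sN$.

\item For some $k\le N+1$ with $\|x^k\|\le3\rho$, a point $\xi$ not inspected
before query $k$ satisfies $\gamma|\langle v_\xi,w^k\rangle|>\eta$. Such a vector
$w^k$ has at most $9\rho^2\gamma^2/\eta^2$ coordinates of modulus above
$\eta/\gamma$. The probability is at most $9(N+1)\rho^2\gamma^2/(\eta^2J)$.

\item The point $\xi_*$ is inspected. At each query, the search for $\xi^k$
inspects at most $\sigma^{1-d}$ points in expectation. By Lemma~\ref{lem:count},
\eqref{shell} adds at most $560\sigma^{1-d}$ points. The probability is at most
$561(N+1)\sigma\zeta^{-d}$.

\item The number $r_{N+1}$ is defined, and
$r_{N+1}^2\le\|\xi_*-\theta^{N+1}\|^2\le r_{N+1}^2+2c_0$. By
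Lemma~\ref{lem:count}, the probability is at most
$80((2c_0)^{d/2}+\sigma)\zeta^{-d}$.
\end{enumerate}
Choose the absolute constant $c_0$ small, then $C_1$ large, and finally
$J=\lceil90(N+1)\rho^2\gamma^2/\eta^2\rceil$. We can thus make each probability at
most $1/10$, and also ensure $10\sigma\le c_0/2$. The dimension is
$1+d+J|\Gamma|=O(N^7)$. With probability at least $1/2$, none of (a)--(e) occurs.
We assume this in Steps 3 and 4. In particular, every $\xi^k$ exists, since
otherwise (d) would occur.

\emph{Step 3: the auxiliary answers are the true answers.} Since (b) fails,
$\epsilon_0$ vanishes near every queried $\tau^k$. By Lemma~\ref{lem:moreau}(ii),
it remains to prove $H(\hat x)=H_k(\hat x)$ at
\[
\hat x=(\hat\tau,\hat\theta,\hat w):=\operatorname{prox}_{\sigma H_k}(x^k),
\qquad\|\hat x-x^k\|\le4\sigma .
\]
At any $x$, all pieces other than the norm piece are at most $6+2\|x\|$. If
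$\|x^k\|>3\rho$, the norm piece is therefore the largest at $\hat x$, and the claim
holds.

Let $\|x^k\|\le3\rho$. The optimality condition for $\hat x$ gives
\[
(1+b)\hat w=w^k+\sigma\gamma\sum_\xi\lambda_\xi v_\xi,
\qquad b\ge0,\quad\lambda_\xi\ge0,\quad\sum_\xi\lambda_\xi\le1 .
\]
Here the sum runs over the inspected points of $S$, and $b$ comes from the norm
piece. Since (c) fails,
$\gamma\langle v_{\xi^k},\hat w\rangle\le\eta+\sigma\gamma^2=2\eta$. The site piece
of $\xi^k$ then gives
\begin{equation}\label{low}
H_k(\hat x)\ge\tfrac12\|\hat\theta\|^2-\tfrac12(r_k+4\sigma)^2-2\eta .
\end{equation}
Let $\xi$ be still uninspected. Then $\gamma|\langle v_\xi,\hat w\rangle|\le\eta$.
As $\xi$ violates \eqref{shell},
\[
\|\xi-\hat\theta\|^2\ge\Big(\sqrt{r_k^2+6\eta}+4\sigma\Big)^2
\ge(r_k+4\sigma)^2+6\eta .
\]
So $A_\xi(\hat\theta)+\eta$ is at most the right-hand side of \eqref{low}. This
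bounds every omitted site piece. It also bounds the target piece, because $\xi_*$
is uninspected. Hence $H(\hat x)=H_k(\hat x)$. By induction on $k$, the true run
coincides with the auxiliary run.

\emph{Step 4: the output is inaccurate.} If $\|x^{N+1}\|>3\rho$, the norm piece
gives $H(x^{N+1})-A_{\xi_*}(\theta^{N+1})\ge1$. Otherwise we use the site piece of
$\xi^{N+1}$. Since (c), (d) and (e) fail,
\[
H(x^{N+1})-A_{\xi_*}(\theta^{N+1})
\ge\tfrac12\big(\|\xi_*-\theta^{N+1}\|^2-r_{N+1}^2\big)-\eta\ge c_0-\sigma .
\]
In both cases Lemma~\ref{lem:gap} gives $u_0(x^{N+1})\ge c_0/2$.

Thus every deterministic method has expected error at least $c_0/4$ on the random
problem. For a randomized method, condition on its random seed and average. It
follows that $\mathbb E\,u_0(x^{\rm out})\ge c_0/4$ for at least one problem of our
finite family.

\emph{Step 5: scaling.} Put $C=3C_1$, so that $3/s=CN$. Replace each $f_i$ by
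$x\mapsto\mu f_i(tx)$, where
\[
\mu:=\min\Big\{\frac{\varphi(CN)}{144},\ \frac{\ell R^2s\eta}{256}\Big\},
\qquad t:=\sqrt{\ell s/\mu}.
\]
The new gradients are $\ell$-Lipschitz. Under $x\mapsto tx$, PG with step $1/\ell$
becomes PG with step $s$ for \eqref{hard}. Merit values are multiplied by $\mu$. By
Lemma~\ref{lem:fast}, the initial level set has radius at most $2\rho/t\le R$, and
\[
u_0(\bar x^k)\le\varphi(CN)\,2^{-(k-CN)_+}\le\varphi(k).
\]
So every scaled problem belongs to $\mathcal P_m(\ell,R,\varphi)$. The scaling does
not depend on the hidden data, and therefore $\mathcal E_m(N)\ge c_0\mu/4$.
Finally, $s\eta=4s^2$ for $d=2$ and $s\eta=16s^3$ for $d=1$. This proves (ii) and
(iii).
\end{proof}

\begin{corollary}\label{cor}
Let $\varphi(k)=\ell R^2(k+1)^{-p}$. Suppose that $m\ge3$ and $p\ge1$, or that
$m=2$ and $p\ge3$. Then there is $c_p>0$, depending only on $p$, such that
\[
c_p\,\ell R^2N^{-\max\{2,p\}}\le\mathcal E_m(N)\le8\ell R^2N^{-\max\{2,p\}}
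\qquad(N\ge1).
\]
\end{corollary}
\begin{proof}
The upper bound follows from the proof of Theorem~\ref{thm:main}(i). For the lower
bound, apply (ii) or (iii) to the smaller sequence $\ell R^2(k+2p)^{-p}$. Its
consecutive ratios are at least $e^{-1/2}>1/2$.
\end{proof}

\begin{remark}
On the hard problems, PG reduces the merit value geometrically from iteration $CN$
on. Yet no method with $N$ calls can guarantee more than a constant-factor
reduction of the initial merit value. This already happens for two objectives. The
third objective only serves to make the level set small enough for the range $p<3$.
The constants $c$ and $C$ are very poor, and we have not tried to optimize them.
\end{remark}

\section{The convergence rate analysis for a fixed smooth problem}\label{sec:fixed}
The $o(1/k^2)$ results \cite{AP,ZY,Huang} improve a worst-case bound on each fixed
problem. For smooth problems with $p>2$, the bound of Corollary~\ref{cor} can be
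improved in this sense by a power of $N$. The following algorithm identifies the
objectives that matter at the limit of PG and restarts APG on them. It uses at most
$3N$ oracle calls and does not need to know $p$.

\begin{algorithm}[H]
\caption{Restarted acceleration for smooth multiobjective optimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose $x^0$, $\ell\ge L$ and $N\ge1$.
\STATE Run $N$ steps of PG to obtain $\bar x^N$.
\STATE Let $I_N$ be the set of indices $i$ for which some $\lambda\in\triangle^m$
satisfies
\[
\lambda_i\ge N^{-1/4},\qquad
\Big\|\sum_j\lambda_j\nabla f_j(\bar x^N)\Big\|\le N^{-1/2}.
\]
If there is no such index, put $I_N=\{1,\dots,m\}$.
\STATE Run $N$ steps of APG for $(f_i)_{i\in I_N}$ from $\bar x^N$, and output the
last iterate $z^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
Suppose that all $g_i=0$ and that $u_0(\bar x^k)\le Ak^{-p}$ for $k\ge1$, where
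$p>2$. Then Algorithm~\ref{alg} satisfies
\[
u_0(z^N)=O\big(N^{-\min\{p+1,\,2p-2\}}\big)\qquad(N\to\infty).
\]
The implied constant, and the index from which the bound holds, depend only on
$A,p,\ell$ and the Gram matrix of the gradients $\nabla f_i(x^*)$ at the limit
$x^*$ of PG.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dist}, $D:=\|\bar x^N-x^*\|=O(N^{(1-p)/2})=o(N^{-1/2})$. Write
$f_\lambda=\sum_i\lambda_if_i$. Since $x^*$ is weakly Pareto optimal, the polytope
\[
\Lambda:=\{\lambda\in\triangle^m:\nabla f_\lambda(x^*)=0\}
\]
is nonempty. Let $I$ be the union of the supports of its elements, and choose
$\lambda^\circ\in\Lambda$ with support $I$.

We first show that $I_N=I$ for large $N$. The bound
$\|\nabla f_{\lambda^\circ}(\bar x^N)\|\le\ell D$ gives $I\subset I_N$. Conversely,
let $i\notin I$, and let $\lambda\in\triangle^m$ satisfy
$\|\nabla f_\lambda(\bar x^N)\|\le N^{-1/2}$. By Lemma~\ref{lem:hoffman},
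\[
\lambda_i\le\operatorname{dist}(\lambda,\Lambda)
=O(\|\nabla f_\lambda(x^*)\|)=O(N^{-1/2}).
\]
So $i\notin I_N$ for large $N$.

Let $x$ be either $x^*$ or $z^N$. By Lemmas~\ref{lem:known} and~\ref{lem:dist},
$f_i(x)\le f_i(\bar x^N)$ for $i\in I$. Since $x^*$ minimizes $f_{\lambda^\circ}$,
\[
\sum_{i\in I}\lambda_i^\circ[f_i(\bar x^N)-f_i(x)]
\le f_{\lambda^\circ}(\bar x^N)-f_{\lambda^\circ}(x^*)\le\frac\ell2D^2 .
\]
Each term is therefore $O(D^2)$. It follows that $b_i:=f_i(z^N)-f_i(x^*)=O(D^2)$
for $i\in I$.

Put $\mu:=\min_{\lambda\in\Lambda}\sum_{i\in I}\lambda_ib_i$. By \eqref{weights},
$u_0(z^N)\le\mu$. By the definition of $\mu$ and Farkas' lemma, the system
\[
\langle\nabla f_i(x^*),v\rangle\le b_i-\mu\qquad(i\in I)
\]
is solvable. By Lemma~\ref{lem:hoffman} it has a solution with $\|v\|=O(D^2)$.
Smoothness gives $f_i(x^*+v)\le f_i(z^N)-\mu+\frac\ell2\|v\|^2$ for $i\in I$.
Lemma~\ref{lem:known}(ii), applied to these objectives with $z=x^*+v$, yields
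\[
\mu\le\frac\ell2\|v\|^2+\frac{2\ell(D+\|v\|)^2}{N^2}
=O\big(N^{2-2p}+N^{-p-1}\big).
\]
The weight $\lambda^\circ$ and both Hoffman constants can be chosen in terms of the
Gram matrix alone. This completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}
For three or more convex objectives, on the class \eqref{class} where the proximal
gradient algorithm has the rate $k^{-p}$ with $p\ge1$, the best dimension-free
guarantee of any first-order method is of order $N^{-\max\{2,p\}}$. Acceleration
reaches $1/N^2$, and it gives no uniform gain once the plain algorithm is faster.
The same holds for two objectives when $p\ge3$, and it fails for one objective when
$p>1$. On a fixed smooth problem with $p>2$, a restart improves the exponent, at
the price of a constant that depends on the gradients at the limit.

We have not determined the minimax rate for two objectives with $p<3$, nor whether
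Theorem~\ref{thm:fixed} extends to nonzero terms $g_i$.

\end{document}
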